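# In-Expectation Convergence Rates of Continuous-Time Stochastic ADMM with Isotropic Noise: Counterexamples and the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient diffusion that models stochastic ADMM after Moreau smoothing, with additive isotropic noise of temperature $t^{-a-1}$, $a>0$. The objective on $\mathbb R^n$ is dissipative, has a Lipschitz gradient, and satisfies the Łojasiewicz inequality with exponent $\theta\in[1/2,1)$. We prove that a polynomial in-expectation rate for the trajectory, with exponent depending only on $(n,\theta,a)$, exists if and only if $n=1$ and $\theta<(a+2)/(2a+2)$. In that case the optimal rate is $t^{-a/2}$. In the plane the exponent can be arbitrarily small even for $\theta=1/2$. For every $\theta>1/2$ we also construct a planar objective for which the trajectory converges, with positive probability, to a saddle with quadratic descent. These examples are semialgebraic when $a$ is rational. A non-semialgebraic variant, having every exponent $\theta>1/2$, violates any prescribed rate. The convergence to a saddle carries over to stochastic gradient descent with Gaussian noise and steps $k^{-\gamma}$, $1/2<\gamma<1$.

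## 1 Introduction

Our starting point is the composite problem

$$\min_{x\in\mathbb R^n} f(x)+h(Ax),\tag{1}$$

with $f$ smooth, $h$ weakly convex and $A$ linear. Replacing $h$ by its Moreau envelope gives $H_\mu=f+h_\mu\circ A$, which has a Lipschitz gradient but need not be of class $C^2$. Guo, Wang and Xiao [6] model a stochastic linearized ADMM for (1) by the stochastic differential equation (SDE)

$$d\mathbf x(t)=-\frac1\lambda\nabla H_\mu(\mathbf x(t))\,dt+\frac1{\lambda\sqrt\rho}\sigma(\mathbf x(t))\,dW(t).\tag{2}$$

They assume bounded paths, the Łojasiewicz inequality with exponent $\theta$, and $\mathbb E\int_t^\infty\|\sigma(\mathbf x(s))\|_{\rm F}^2ds=O(t^{-a})$ with $a>1$. Put

$$\theta_a:=\frac{a+2}{2a+2}.$$

Their Theorem 5 asserts that $\mathbb E\|\mathbf x(t)-x_\infty\|$ is $O(t^{-a/2})$ for $\theta\le\theta_a$, and $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise. The passage from (26) to (27) in [6] treats as deterministic the time after which the Łojasiewicz inequality applies to a path. That time is random, and a path that leaves a saddle after time $t$ makes an error of order one. One might expect nondegenerate noise to make such paths negligible, at least for $\theta$ near $1/2$. We show that this expectation fails in every dimension $n\ge2$.

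Łojasiewicz arguments in expectation were also used for variance-reduced methods in [1, 4]. See [5] for the difficulties of a stochastic Łojasiewicz theory, and [12] for convex SDEs. Dereich and Kassing [3] proved almost-sure convergence of bounded paths for $C^2$ Łojasiewicz functions in the range corresponding to $a>1$. Their moment bounds concern stopped processes, so they do not account for late departures from saddles.

Pemantle [14] showed that nondegenerate noise avoids linearly unstable equilibria of smooth vector fields. He also studied convergence to one-dimensional touchpoints [15], and Karatapanis [7] found the noise threshold for convergence to a one-dimensional inflection point. After a time change, that threshold is $\theta_a$: only sufficiently flat inflections attract. Recent examples of attraction to nonminimizing points [10, 11] use nonsmooth objectives and bounded noise. Our mechanism is entropic, as in diffusion along a channel of varying width [16]. Larsson [8] studies a related pull toward the singular points of an analytic zero set.

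**Contributions.** We take additive isotropic noise of temperature $t^{-a-1}$, with any $a>0$, and dissipative objectives with Lipschitz gradient.

- For $n\ge2$ and $\theta=1/2$, the mean error can be at least $ct^{-\eta}$ with $\eta>0$ arbitrarily small (Theorem 1(i)). This yields a counterexample to [6, Theorem 5] (Corollary 1).
- For $n\ge2$ and any $\theta>1/2$, the limit can be, with positive probability, a saddle on one side of which the objective is a nondegenerate indefinite quadratic form (Theorem 1(ii)). The mean error can also exceed any prescribed rate along a sequence of times (Theorem 1(iii)).
- For $n=1$, the rate $t^{-a/2}$ holds and is optimal when $\theta<\theta_a$ (Theorem 2). For $\theta\ge\theta_a$, no positive exponent is valid for all objectives (Theorem 3).

All examples except that of Theorem 1(iii) are semialgebraic for rational $a$. The planar ones have a segment of local minimizers and are not of class $C^2$. Theorem 4 transfers the convergence to a saddle to Gaussian stochastic gradient descent. We make no claim about the discrete ADMM iterates.

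**Organization.** Section 2 fixes the setting and Section 3 constructs the planar objectives. Sections 4 and 5 treat $n\ge2$ and $n=1$, respectively, and Section 6 treats discrete time. Two elementary lemmas are placed in Appendix A.

## 2 Notations and Preliminaries

We write $r_+=\max\{r,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $F\asymp G$ means $cG\le F\le CG$. Throughout, $a>0$ is fixed and

$$\varepsilon(t)=t^{-a-1},\qquad\delta(t)=\sqrt{\varepsilon(t)},\qquad R(t)=t^{-a/2},\qquad\text{so that }R^2=t\varepsilon .$$

### 2.1 Stochastic Differential Equation

We study

$$d\mathbf x(t)=-\nabla H(\mathbf x(t))\,dt+\sqrt{2\varepsilon(t)}\,dW(t),\qquad t\ge1,\tag{3}$$

where $W$ is a standard Brownian motion in $\mathbb R^n$ and $\mathbf x(1)$ is an arbitrary deterministic point. The almost-sure limit, when it exists, is $x_\infty$. Let $B(t)$ be the first coordinate of $\int_1^t\sqrt{2\varepsilon}\,dW$. It converges almost surely, and the law of the process $r\mapsto(B(Tr)-B(T))/R(T)$, $r\ge1$, does not depend on $T$.

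### 2.2 Assumption

**Assumption 1** *Let $\theta\in[1/2,1)$. The function $H:\mathbb R^n\to\mathbb R$ satisfies the following.*

*(i) $\nabla H$ is $L$-Lipschitz for some $L$.*

*(ii) $\langle\nabla H(x),x\rangle\ge c\|x\|^2-C$ for all $x$.*

*(iii) Every $\bar x$ has a neighborhood on which $\|\nabla H(x)\|\ge c|H(x)-H(\bar x)|^\theta$.*

Condition (iii) persists when $\theta$ is increased. A sum of functions of separate variables satisfies it with the largest of their exponents.

**Remark 1** Equation (3) is a special case of (2). Add a variable $w$, started at $1$, and take

$$f=H(x)+\omega(w),\qquad\omega'(w)=\tfrac{a+1}2\,w\min\{|w|,1\}^{2/(a+1)},\qquad\sigma=\sqrt{2\rho}\min\{|w|,1\}\begin{pmatrix}I_n\\0\end{pmatrix},$$

with $h=0$, $A=(I_n\ \ 0)/(2\sqrt n)$ and $\lambda=1$. Then $w(t)=\delta(t+1)$, and the other coordinates solve (3) with time shifted by one. Assumptions 1 and 2 of [6] hold, and $\int_t^\infty\|\sigma\|_{\rm F}^2ds=C(t+1)^{-a}$.

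**Lemma 1** *Under Assumption 1(i)–(ii), $\sup_t\mathbb E\|\mathbf x(t)\|^2<\infty$ and $\mathbb P(\sup_t\|\mathbf x(t)\|\ge r)\le C/r^2$. Almost surely, $\int_1^\infty\|\nabla H(\mathbf x(t))\|^2dt<\infty$ and $\nabla H(\mathbf x(t))\to0$.*

*Proof.* By Itô's inequality for $L$-smooth functions [6, (4)], $H(\mathbf x(t))-\inf H+nL\int_t^\infty\varepsilon$ is a nonnegative supermartingale. Since $H$ grows quadratically, the first two claims follow. The others are [6, Theorems 1 and 2], applied through Remark 1. Those theorems require only finite expected total noise and do not use the Łojasiewicz inequality. □

## 3 A Planar Objective and Its Continuous-Time System

Set

$$p=1+\frac1{2a+1},\qquad q=2+\frac2a,\qquad N=6a+4,\qquad\zeta=\frac1{7Nq}.$$

**Definition 1** *A profile is a function $m:(0,\infty)\to(0,\infty)$ with $m\ge4$ on $[1,\infty)$, such that $\tau\mapsto\log m(e^\tau)$ is $C^2$, with first derivative in $[-\zeta,\zeta]$ and bounded second derivative.*

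Given a profile, define the following functions of $t$:

$$r_1=R/m^N,\qquad r_2=R/m,\qquad r_3=R/\sqrt m,\qquad\Lambda=m^{Nq}.$$

Since $N\zeta\le\min\{a,1\}/4$, each $-t\,r_i'/r_i$ lies in $[a/4,\ a/2+1/4]$. We can therefore define increasing functions $\ell,s$ on $(0,\infty)$ by

$$\ell(r_1(t))=s(r_2(t))=\delta(t).$$

They satisfy

$$p\le\frac{us'(u)}{s(u)}\le q,\qquad p\le\frac{u\ell'(u)}{\ell(u)}\le q,\tag{4}$$

and $u^2s''/s$ and $u^2\ell''/\ell$ are bounded. Also $s\le\ell$ on $(0,r_2(1)]$. For $u>1$ we replace $s(u),\ell(u)$ by $s(2-1/u),\ell(2-1/u)$, and for $u\le0$ we put $s=\ell=0$.

For $x=(u,v)$, the objective is

$$H(u,v)=\frac{s(u)^2v^2}{s(u)^2+v^2}+\frac{(v^2-\ell(u)^2)_+^2}{v^2}+P(u),\tag{5}$$

where both fractions are zero at $v=0$, and

$$P(u)=\begin{cases}(u+1)^2-\frac12,&u\le-\frac12,\\-u^2,&-\frac12\le u\le0,\\(u-1)_+^2,&u\ge0.\end{cases}$$

Thus $H=v^2-u^2$ for $-1/2\le u\le0$, and $H\ge0$ for $u\ge0$. We write $\mathbf x(t)=(\mathbf u(t),\mathbf v(t))$.

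**Remark 2** For small $u>0$, the graph has a cusp-shaped plateau $|v|\le\ell(u)$ of height about $s(u)^2$. A much narrower groove $|v|\le s(u)$ descends from it to level zero. The groove keeps the Łojasiewicz exponent small, but the diffusion rarely occupies it. The slope of the plateau pushes the process toward the origin, and the narrowing of the cusp pushes it away. These effects balance at $u\approx r_2(t)$, which tends to zero.

**Lemma 2** *The function (5) satisfies Assumption 1(i)–(ii), and its critical set is $(\{-1\}\cup[0,1])\times\{0\}$. It satisfies Assumption 1(iii) whenever*

$$\sup_{t\ge1}\Lambda(t)^5\delta(t)^{2\theta-1}<\infty.\tag{6}$$

*Moreover, with $C$ depending only on $a$, for all large $t$ we have*

$$\ell(u)\le C\Lambda\delta,\qquad|\partial_uH(u,v)|\le C\Lambda^2R/t\qquad(0\le u\le2R,\ v\in\mathbb R).\tag{7}$$

*Proof.* The two fractions are homogeneous of degree two in $(s,v)$ and $(\ell,v)$, and have Lipschitz gradients in those variables. Their derivatives in $s$ and $\ell$ are

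$$\frac{2sv^4}{(s^2+v^2)^2}\in[0,2s],\qquad-4\ell\Big(1-\frac{\ell^2}{v^2}\Big)_+\in[-4\ell,0].\tag{8}$$

Since $p>1$, the functions $s',\ell',ss'',\ell\ell''$ are bounded, and $ss',\ell\ell'\to0$ as $u\downarrow0$. Hence $\nabla H$ is Lipschitz. Moreover,

$$\partial_vH=\frac{2s^4v}{(s^2+v^2)^2}+2v\Big(1-\frac{\ell^4}{v^4}\Big)_+.\tag{9}$$

It follows that $\nabla H(x)-2x$ is bounded, which gives dissipativity. Expression (9) vanishes only at $v=0$, where $H=P$. This identifies the critical set.

By (4), $\ell(2R)\le2^q\Lambda\delta$. For small $u>0$, (4) and (8) give $|\partial_uH|\le6q\,\ell(u)^2/u$, and the right side increases with $u$. This proves (7).

It remains to check (iii) at critical points. The point $(-1,0)$ is a nondegenerate minimizer. Near $(\bar u,0)$ with $0<\bar u\le1$, we have

$$|\partial_vH|\ge|v|/2,\qquad|\partial_uH-P'(u)|\le Cv^2,\qquad0\le H\le2v^2+P(u),\tag{10}$$

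so the exponent $1/2$ works there.

Near the origin, the side $u\le0$ is quadratic. For $u>0$ we have $H\le2v^2$. If $|v|\le s$ or $|v|\ge2\ell$, then (9) gives $|\partial_vH|\ge|v|/2$, which suffices. In the remaining range write $u=r_2(t)$, so that $s=\delta$ and $\ell\le\Lambda\delta$. Then

$$|\partial_vH|\ge\frac{s^4}{16\ell^3}\ge\frac{\delta}{16\Lambda^3},\qquad H\le8\Lambda^2\delta^2.$$

Thus $H^\theta/|\partial_vH|\le128\Lambda^5\delta^{2\theta-1}$, which is bounded under (6). □

**Lemma 3** *For every profile, the solution of (3) with objective (5) converges almost surely to a critical point.*

*Proof.* By Lemma 1, the cluster set of a path is a compact connected subset of the critical set. If the path does not converge, then $\mathbf v(t)\to0$ and $\mathbf u$ crosses some interval $[u',u'']\subset(0,1)$ infinitely often. During late crossings, (10) gives $|\partial_uH|\le C\|\nabla H\|^2$. The drift accumulated in a crossing therefore tends to zero by Lemma 1. So does the increment of $B$, a contradiction. □

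## 4 Convergence Properties of $\mathbf x(t)$ for $n\ge2$

### 4.1 Probability of Staying near the Saddle

In this subsection, $c$ and $C$ depend only on $a$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define

$$g(t,u)=\chi(u/r_1)\big(1-\chi(u/r_3)\big),\qquad\pi_t(u,v)=\mathcal Z_t^{-1}g(t,u)^2e^{-H(u,v)/\varepsilon(t)},$$

where $\mathcal Z_t$ makes $\pi_t$ a probability density. Since $m\ge4$, the function $g$ equals one on $[r_2/2,r_2]$ and is supported in $[r_1,2r_3]\subset(0,R]$.

**Lemma 4** *There is $t_*>1$, depending on the profile, such that the following hold for $t\ge t_*$.*

*(i) $\operatorname{Var}_{\pi_t}\varphi\le C\,\dfrac{R^2}m\displaystyle\int\|\nabla\varphi\|^2d\pi_t$ for every bounded Lipschitz $\varphi$.*

*(ii) $\int(\partial_t\log\pi_t)^2d\pi_t\le C/t^2$.*

*(iii) $\int(\partial_u\log g)^2d\pi_t\le C/(mR^2)$.*

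*Proof.* Since $\Lambda^6=O(t^{6/7})$, we may choose $t_*$ so that (7) and $\Lambda^6\le t$ hold for $t\ge t_*$.

We first estimate $Z(u):=\int e^{-H(u,v)/\varepsilon}dv$ for $0<u\le R$. With $\xi=s(u)/\delta$, we claim that

$$Z(u)\asymp\delta+\ell(u)e^{-\xi^2}.\tag{11}$$

The lower bound follows from $H\le2v^2$, and from $H\le s^2$ on $|v|\le\ell$. For the upper bound, cover the line by three regions.

- On $|v|\le s$ we have $H\ge v^2/2$, so the contribution is at most $C\delta$.
- On $s\le|v|\le\xi s$ we have $H\ge s^2/2$, so the contribution is at most $2\delta\xi^2e^{-\xi^2/2}\le C\delta$.
- On $|v|\ge\xi s$ the first fraction in (5) is at least $s^2-\varepsilon$. The second is at least $v^2/2$ when $|v|\ge2\ell$. The contribution is at most $C(\ell+\delta)e^{-\xi^2}$.

This proves (11), at any temperature.

Put $\ell_*=\ell(r_2)$. For $u\le r_2$ we have $\xi\le1$, so $Z\asymp\delta+\ell$, an increasing function. For $u\ge r_2$, (4) shows that $\xi\ge u/r_2$ and that $\ell/\xi^q$ is nonincreasing. Also, $\xi^qe^{-\xi^2}$ is comparable to a decreasing function on $[1,\infty)$. Consequently $Z$ is comparable to a unimodal function with mode $r_2$. The same facts give

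$$Z(u)\le\int e^{-H/(2\varepsilon)}dv\le C\big(\delta+\ell_*e^{-u/r_2}\big),\qquad\mathcal Z_t\ge c\,r_2\ell_*,\qquad\ell_*\ge\delta m^{(N-1)p}.\tag{12}$$

*(i)* The $u$-marginal $g^2Z/\mathcal Z_t$ is comparable to a unimodal function, and its support has length at most $2r_3$. By Lemma 5 in Appendix A, its Poincaré constant is at most $Cr_3^2$.

The conditional density of $v$ is even and decreases in $|v|$, and $\partial_vH\ge v$ for $v\ge2\ell$. Lemma 5 applies to it with $D=2\ell+2\delta$. Writing $\mathbb E_u$, $\operatorname{Var}_u$, $\operatorname{Cov}_u$ for conditional moments, we obtain

$$\operatorname{Var}_u\varphi\le C\Lambda^2\varepsilon\,\mathbb E_u(\partial_v\varphi)^2 .$$

We combine the two inequalities by the usual two-scale argument (compare [9]). The function $\bar\varphi(u)=\mathbb E_u\varphi$ satisfies $\bar\varphi'=\mathbb E_u\partial_u\varphi-\varepsilon^{-1}\operatorname{Cov}_u(\varphi,\partial_uH)$. By (7),

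$$(\bar\varphi')^2\le2\,\mathbb E_u(\partial_u\varphi)^2+C\frac{\Lambda^6}t\,\mathbb E_u(\partial_v\varphi)^2\le C\,\mathbb E_u\|\nabla\varphi\|^2.$$

The law of total variance now gives the Poincaré constant $C(\Lambda^2\varepsilon+r_3^2)\le CR^2/m$.

*(ii)* The integral is the variance of $2\partial_tg/g-(a+1)H/(t\varepsilon)$, and $|\partial_tg|\le C/t$. Using $(1+z^2)e^{-z}\le Ce^{-z/2}$ for $z\ge0$, and then (12), we bound it by

$$\frac C{t^2\mathcal Z_t}\int_0^{2r_3}\!\!\int e^{-H/(2\varepsilon)}dv\,du\le\frac C{t^2}\cdot\frac{r_3\delta+r_2\ell_*}{r_2\ell_*}\le\frac C{t^2}.$$

*(iii)* The derivative $\partial_ug$ is supported in $[r_1,2r_1]\cup[r_3,2r_3]$. On the first interval $Z\le C\delta$ by (11), and on the second we use (12). Hence

$$\frac1{\mathcal Z_t}\int(\partial_ug)^2Z\,du\le\frac C{r_2\ell_*}\Big(\frac\delta{r_1}+\frac{\ell_*e^{-\sqrt m}}{r_3}\Big)\le\frac C{R^2}\Big(m^{N+1-(N-1)p}+m^{3/2}e^{-\sqrt m}\Big).$$

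Since $N+1-(N-1)p=-1$, the claim follows. □

The next proof uses Nash's device of averaging the logarithm of a positive solution [13]. It can also be read as a bound on the entropy cost of following the densities $\pi_t$, in the spirit of [2].

**Proposition 1** *For every profile and starting point there is $c_0>0$ such that*

$$\mathbb P\big(0\le\mathbf u(T)\le R(T)\big)\ge c_0\exp\Big(-C\int_1^T\frac{dt}{t\,m(t)}\Big),\qquad T>t_*,$$

*where $C$ depends only on $a$.*

*Proof.* Let $S=[0,R(T)]\times\mathbb R$ and $0<\kappa<1$. Put $f_\kappa=\max\{\kappa,\,1-\operatorname{dist}(\cdot,S)/\kappa\}$ and

$$\varphi(t,x)=\log\mathbb E\big[f_\kappa(\mathbf x(T))\mid\mathbf x(t)=x\big],\qquad t_*\le t\le T.$$

This function is continuous, bounded and nonpositive. By Gronwall's inequality it is Lipschitz in $x$, uniformly in $t$. Since the drift is Lipschitz, the backward Kolmogorov equation holds classically for $t<T$ and reads

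$$\partial_t\varphi=-\varepsilon\Delta\varphi+\langle\nabla H,\nabla\varphi\rangle-\varepsilon\|\nabla\varphi\|^2.$$

Let $G^2=\int\|\nabla\varphi\|^2d\pi_t$. Integration by parts gives

$$\frac d{dt}\int\varphi\,d\pi_t=\int\varphi\,\partial_t\log\pi_t\,d\pi_t+2\varepsilon\int\partial_u\varphi\,\partial_u\log g\,d\pi_t-\varepsilon G^2.$$

To justify this identity, insert a cutoff in $v$ and integrate in time. The cutoff can be removed because $\varphi$ and $\nabla\varphi$ are bounded and $\pi_t$ has Gaussian tails in $v$.

The function $\partial_t\log\pi_t$ has mean zero. By Cauchy–Schwarz and Lemma 4, each of the first two terms is therefore at most $CRG/(t\sqrt m)$. Maximizing over $G$ yields

$$\frac d{dt}\int\varphi\,d\pi_t\le\frac{CR^2}{t^2m\varepsilon}=\frac C{tm}.$$

Put $J=C\int_1^Tdt/(tm)$. As $\varphi(T,\cdot)=0$ on the support of $\pi_T$, we get $\int\varphi(t_*,\cdot)\,d\pi_{t_*}\ge-J$. By Markov's inequality, $\varphi(t_*,\cdot)\ge-2J$ on a set of $\pi_{t_*}$-measure at least $1/2$.

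By Girsanov's theorem, the law of $\mathbf x(t_*)$ is equivalent to Lebesgue measure. Hence it gives every such set probability at least some $c_0>0$, independent of $T$ and $\kappa$. Thus $\mathbb Ef_\kappa(\mathbf x(T))\ge c_0e^{-2J}$, and we let $\kappa\to0$. □

### 4.2 Lower Bounds under Łojasiewicz Inequality

Define the smaller of the two mean errors by

$$\mathcal E(t):=\min\big\{\mathbb E\|\mathbf x(t)-x_\infty\|,\ \mathbb E|H(\mathbf x(t))-H(x_\infty)|\big\}.$$

**Theorem 1** *Let $a>0$ and $n\ge2$. In each case below there is an objective $H$ satisfying Assumption 1, as specified, such that from every starting point the solution of (3) converges almost surely and has the stated property.*

*(i) Given $\eta>0$: $H$ has exponent $1/2$, and $\mathcal E(t)\ge ct^{-\eta}$ for all large $t$.*

*(ii) Given $\theta\in(1/2,1)$: $H$ has exponent $\theta$, and $\mathbb P(x_\infty=0)>0$, although $H(x)=x_2^2+\dots+x_n^2-x_1^2$ for $-1/2\le x_1\le0$.*

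*(iii) Given a positive function $\phi(t)\to0$: $H$ has every exponent $\theta\in(1/2,1)$, and $\limsup_{t\to\infty}\mathcal E(t)/\phi(t)=\infty$.*

*In (i) and (ii), $H$ is semialgebraic if $a$ is rational.*

*Proof.* We use (5), adding $x_3^2+\dots+x_n^2$ if $n>2$. The extra coordinates evolve independently and tend to zero, so Lemma 3 gives almost-sure convergence.

If $\mathbf u(T)\ge0$ and $\lim\mathbf u(t)<0$, then $x_\infty=(-1,0,\dots,0)$ and both errors at time $T$ are at least $1/2$. By (7), Lemma 6 in Appendix A applies with $M=1$ and any $K\ge C\Lambda(T)^2$. Therefore

$$\mathcal E(T)\ge\tfrac12\,c(1,K)\,\mathbb P\big(0\le\mathbf u(T)\le R(T)\big)\tag{13}$$

for all large $T$ satisfying $(K+5)R(T)\le1/2$.

*(i)* Take a constant profile $m$. Then (6) holds with $\theta=1/2$, and $K$ can be fixed. Proposition 1 and (13) give $\mathcal E(T)\ge cT^{-C/m}$. Choose $m\ge\max\{4,C/\eta\}$.

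*(ii)* Take $m(t)=4t^{\zeta'}$, where $\zeta'\in(0,\zeta]$ is rational and $5Nq\zeta'\le(a+1)(\theta-1/2)$. Then (6) holds and $\int_1^\infty dt/(tm)<\infty$. By Proposition 1, the events $\{0\le\mathbf u(T)\le R(T)\}$ have probability bounded away from zero for large $T$. With positive probability they occur for infinitely many integers $T$, and then $x_\infty=0$.

In both cases $s$ and $\ell$ are built from power functions, whose exponents are rational if $a$ is. So $H$ is then semialgebraic.

*(iii)* Let $K_j=C\,2^{2Nq(j+3)}$, with $C$ from (7). Put $T_0=1$, and choose $T_j\uparrow\infty$ so that, for $j\ge1$,

$$(K_j+5)R(T_j)\le\tfrac12,\qquad\phi(T_j)\le c(1,K_j)/j.$$

Define

$$\frac1{m(t)}=\frac18\sum_{j\ge0}\frac{2^{-j}}{1+\zeta^2\log^2(t/T_j)}.$$

As a function of $\log t$, each summand $F$ satisfies $|F'|\le\zeta F$ and $|F''|\le2\zeta^2F$. Hence $m$ is a profile. Since $m(t)\le8(1+\zeta^2\log^2t)$, condition (6) holds for every $\theta>1/2$. Finally, $\int_1^\infty dt/(tm)<\infty$ and $m(T_j)\le2^{j+3}$. Proposition 1 and (13) give $\mathcal E(T_j)\ge cj\,\phi(T_j)$ for all large $j$. □

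**Corollary 1** *For every rational $a>1$ and every $\eta>0$, there is an instance of (2) in $\mathbb R^3$ with semialgebraic data that satisfies all hypotheses of [6, Theorem 5] with some $\theta<\theta_a$, and for which $\mathbb E\|\mathbf x(t)-x_\infty\|\ge ct^{-\eta}$ for all large $t$.*

*Proof.* Apply Remark 1 to Theorem 1(i) with $n=2$. The function $\omega$, and hence $f$, has exponent $(a+3)/(2a+4)<\theta_a$. □

**Remark 3** For $\eta<a/2$ this contradicts the rate in [6, Theorem 5]. It does not contradict the almost-sure statements of [6], nor its Theorem 3, whose bound contains an additive constant.

## 5 Convergence Properties of $\mathbf x(t)$ for $n=1$

We repeatedly use the following crossing observation. If $H'\ge0$ on $[y,y']$, a passage from $y$ to $y'$ requires an increment of $B$ of at least $y'-y$. The symmetric statement holds for downward passages when $H'\le0$. Since $B$ converges, no interval is crossed infinitely often. By Lemma 1, $\mathbf x(t)$ therefore converges almost surely to a critical point.

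**Theorem 2** *Let $n=1$ and let $H$ satisfy Assumption 1 with $\theta<\theta_a$. Then $\mathbb E|\mathbf x(t)-x_\infty|=O(t^{-a/2})$. For $H=\operatorname{dist}(\cdot,[-1,1])^2$, which has exponent $1/2$, this order is attained.*

*Proof.* By Assumption 1(iii), $H$ is locally constant on its compact critical set. The endpoints of a bounded gap in this set have different values of $H$, so gaps cannot accumulate. The critical set is thus a finite union of points and intervals.

Let $d(x)$ be the distance to it, and put $k=1/(1-\theta)$ and $b(r)=\min\{r^{k-1},r\}$. Integrating the Łojasiewicz inequality from the endpoints of the gaps, and using dissipativity at infinity, gives

$$|H'(x)|\ge c\,b(d(x)).\tag{14}$$

By symmetry it suffices to bound $\mathbb E(x_\infty-\mathbf x(T))_+$ for large $T$. Call a *slope* a maximal open interval on which $H'<0$ except at finitely many points. There are finitely many slopes, and $H'\ge0$ outside them. Let $O$ be the oscillation of $B$ on $[T/2,\infty)$, so that $\mathbb EO\le CR(T)$. The crossing observation gives

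$$(x_\infty-\mathbf x(T))_+\le CO+\sum_{I}\Delta_I,$$

where $\Delta_I$ is the length of $\{y\in I:\mathbf x(T)<y<x_\infty\}$ and the sum runs over slopes.

Fix a slope $I$ with right endpoint $\beta$. Let $\alpha$ be its left endpoint if that is finite, and $\alpha=-T^a$ otherwise. Consider the events

$$E_1=\{\mathbf x\text{ visits }\alpha\text{ during }[T/2,\infty)\},\qquad E_2=\{\mathbf x(t)\in(\alpha,\beta)\text{ for all }t\in[T/2,T]\}.$$

Suppose $\Delta_I>0$ and neither event occurs. Then $x_\infty>\alpha$, so the path stays above $\alpha$ after time $T/2$. It must therefore visit $[\beta,\infty)$ during $[T/2,T]$, and $\Delta_I\le\beta-\mathbf x(T)\le O$. It remains to bound the contributions of $E_1$ and $E_2$. Note that $\Delta_I\le|\beta|+|\mathbf x(T)|$ has bounded second moment.

*The event $E_1$.* If $I$ is unbounded, Lemma 1 and Cauchy–Schwarz bound the contribution by $CT^{-a}$. Otherwise $\Delta_I$ is bounded, and maximality of $I$ gives $(x-\alpha)H'(x)\le0$ near $\alpha$. Put

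$$V(t)=\tfrac2aR(t)^2,\qquad\Gamma(t,x)=V^{-1/2}e^{-(x-\alpha)^2/(2V)}.$$

Since $\partial_t\Gamma+\varepsilon\,\partial_x^2\Gamma=0$, the drift of $\Gamma(t,\mathbf x(t))$ is $(x-\alpha)H'(x)\Gamma/V$ at $x=\mathbf x(t)$. This is nonpositive near $\alpha$ and at most $Ce^{-c/V}$ elsewhere. Hence $\Gamma(t,\mathbf x(t))+C\int_t^\infty e^{-c/V}$ is a nonnegative supermartingale. On $E_1$ it reaches the level $V(T/2)^{-1/2}$. The maximal inequality gives $\mathbb P(E_1)\le CR(T)$.

*The event $E_2$.* Put $\varepsilon_0=\varepsilon(T)$, $\varepsilon_1=\varepsilon(T/2)$, and

$$\psi(x)=\frac1{\varepsilon_0}\int_\alpha^xe^{(H(x)-H(y))/\varepsilon_1}dy,\qquad\Theta(x)=\int_x^\beta\psi(y)\,dy.$$

For $x\in(\alpha,\beta)$ and $t\in[T/2,T]$,

$$\varepsilon\Theta''-H'\Theta'=-\varepsilon/\varepsilon_0+(1-\varepsilon/\varepsilon_1)H'\psi\le-1.\tag{15}$$

The closure of $I$ contains finitely many critical points. So for $y<x$ in $I$, we have $d\ge c\max\{d(x),x-y\}$ on at least half of $[y,x]$. By (14),

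$$H(y)-H(x)\ge c\,(x-y)\,b(\max\{d(x),x-y\}).$$

With $\varrho=\varepsilon_0^{1/k}$, this gives $\psi(x)\le C/b(\max\{d(x),\varrho\})$. Consequently

$$\sup\Theta\le C\varrho^{2-k}\log T=CT^{(a+1)(2\theta-1)}\log T.$$

The exponent is less than one because $\theta<\theta_a$. By (15), the conditional probability of remaining in $(\alpha,\beta)$ throughout any subinterval of $[T/2,T]$ of length $2\sup\Theta$ is at most $1/2$. Iterating gives $\mathbb P(E_2)\le\exp(-T^c)$ for large $T$. This proves the upper bound.

For $H=\operatorname{dist}(\cdot,[-1,1])^2$, the path stays in $[-1/2,1/2]$ after time $2$ with positive probability. So $\mathbb P(|\mathbf x(T)|\le1/2)\ge c$ for all $T\ge2$. Independently of the past, with probability $c>0$ we have $\sup_{t\ge T}|B(t)-B(T)|\le2R(T)$ and $|B(\infty)-B(T)|\ge R(T)$. For large $T$ these events together give $|\mathbf x(T)-x_\infty|\ge R(T)$. □

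The next example is an inflection point at the threshold of [7], with a small coefficient.

**Theorem 3** *Let $n=1$ and $\eta>0$. There is $H$ satisfying Assumption 1 with exponent $\theta_a$, semialgebraic if $a$ is rational, such that from every starting point $\mathcal E(t)\ge ct^{-\eta}$ for all large $t$.*

*Proof.* Recall that $q=2+2/a=1/(1-\theta_a)$. For a large constant $M$, let $H'(x)=\frac a2M^{2-q}|x|^{q-1}$ on $[-1/2,1]$. Extend $H'$ continuously by a multiple of $x+1$ on the left and a multiple of $x$ on the right. Assumption 1 holds with exponent $\theta_a$, and the critical points are $-1$ and $0$.

While $\mathbf x(t)\in[0,1]$, the process $Y=\mathbf x(t)/(MR(t))$ satisfies, in the time $\tau=\log t$,

$$dY=\tfrac a2(Y-Y^{q-1})\,d\tau+\tfrac{\sqrt2}M\,d\widetilde W(\tau),$$

where $\widetilde W$ is a Brownian motion. The noiseless time-one map sends $[1/2,2]$ into its interior. So for large $M$, starting anywhere in $[1/2,2]$, the process stays in $(0,3)$ for one unit of time and ends in $[1/2,2]$ with probability at least $e^{-\eta}$.

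Fix a time $t>1$ with $3MR(t)\le1$. At that time $Y\in[1/2,2]$ with positive probability. Iterating gives $\mathbb P(0\le\mathbf x(T)\le3MR(T))\ge cT^{-\eta}$ for large $T$. By Lemma 6, with parameters $3M$ and $K=0$, the conditional probability of $x_\infty=-1$ is then bounded below. □

## 6 Convergence of a Discrete Sequence to the Saddle

**Theorem 4** *Let $\gamma,\theta\in(1/2,1)$. There is $F:\mathbb R^2\to\mathbb R$ satisfying Assumption 1 with exponent $\theta$, semialgebraic if $\gamma$ is rational, and equal to a positive multiple of $v^2-u^2$ for $-1/2\le u\le0$, with the following property. If the $\xi^k$ are independent standard Gaussian vectors, then from every starting point the sequence*

$$x^{k+1}=x^k-k^{-\gamma}\big(\nabla F(x^k)+\xi^k\big),\qquad k\ge1,\tag{16}$$

*converges to the origin with positive probability.*

*Proof.* Choose $a>0$ with $\gamma=(a+1)/(a+2)$, and take $H$ from Theorem 1(ii). Define $t_k$ by $\int_{t_k}^\infty2\varepsilon=\sum_{j\ge k}j^{-2\gamma}$. Then $t_k=c_1k^{1/(a+2)}(1+O(1/k))$ for some $c_1>0$. Hence there is $c_2>0$ such that

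$$2c_2k^\gamma\varepsilon(t)=1+O(1/k)\ \text{ on }[t_k,t_{k+1}],\qquad t_{k+1}-t_k\asymp k^{-\gamma}.$$

Put $F=c_2H$ and fix $k_0\ge2$ with $t_{k_0}>1$. Let $\mathbf y(t_{k_0})$ have the law of $\mathbf x(t_{k_0})$, and let

$$d\mathbf y(t)=-2k^\gamma\varepsilon(t)\nabla F(\mathbf y(t_k))\,dt+\sqrt{2\varepsilon(t)}\,dW(t),\qquad t_k\le t\le t_{k+1}.$$

The sequence $\mathbf y(t_k)$ has exactly the transitions (16).

By Lemma 1, $\mathbb E\|\mathbf x(t)-\mathbf x(t_k)\|^2\le Ck^{-2\gamma}$ on $[t_k,t_{k+1}]$. Evaluated along $\mathbf x$, the drifts of the two equations thus differ by at most $Ck^{-2\gamma}$ in mean square. By Girsanov's theorem, the relative entropy of the law of $\mathbf x$ with respect to that of $\mathbf y$ on $[t_{k_0},\infty)$ is at most

$$C\sum_kk^{-2\gamma}\int_{t_k}^{t_{k+1}}\frac{dt}{\varepsilon(t)}\le C\sum_kk^{-2\gamma}<\infty.$$

The first law is therefore absolutely continuous with respect to the second, and $\mathbb P(\mathbf y(t_k)\to0)>0$. So the states at index $k_0$ from which (16) converges to zero with positive probability form a set of positive Lebesgue measure. Since $x^{k_0}$ has a positive density, the result follows. □

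## 7 Conclusion

Under Assumption 1 and isotropic noise of temperature $t^{-a-1}$, Theorems 1–3 determine when the parameters $(n,\theta,a)$ guarantee a polynomial in-expectation rate for the trajectory. This happens exactly for $n=1$ and $\theta<\theta_a$, and the rate is then $t^{-a/2}$. In higher dimensions, a narrow groove of local minimizers can lower the Łojasiewicz exponent while the diffusion still lingers near a saddle. We have not decided whether each individual objective with $\theta=1/2$ admits a positive rate exponent of its own.

## A Some Technical Results

The first lemma is a classical Hardy inequality.

**Lemma 5** *Let $w$ be a probability density on $\mathbb R$. Suppose that $\int_y^\infty w\le Dw(y)$ for $y\ge y_0$ and $\int_{-\infty}^yw\le Dw(y)$ for $y\le y_0$. Then $\operatorname{Var}_w\varphi\le4D^2\int(\varphi')^2w$ for every bounded Lipschitz $\varphi$.*

*Proof.* We may assume $\varphi(y_0)=0$. By Fubini's theorem,

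$$\int_{y_0}^\infty\varphi^2w=2\int_{y_0}^\infty\varphi(y)\varphi'(y)\Big(\int_y^\infty w\Big)dy\le2D\int_{y_0}^\infty|\varphi\varphi'|\,w.$$

Add the corresponding inequality on the left of $y_0$ and apply Cauchy–Schwarz. □

**Lemma 6** *For $M,K\ge0$ there is $c(M,K)>0$, depending otherwise only on $a$, with the following property. Let $R=R(T)$ satisfy $(M+K+4)R\le1/2$. Suppose that $d\mathbf u=\mathbf b(t)\,dt+dB$ for $t\ge T$, where*

$$\mathbf b\le0\ \text{ when }-1\le\mathbf u\le0,\qquad\mathbf b\le KR/T\ \text{ when }0\le\mathbf u\le(M+1)R.$$

*Then on $\{0\le\mathbf u(T)\le MR\}$, the conditional probability of $\limsup_{t\to\infty}\mathbf u(t)<0$, given the past up to time $T$, is at least $c(M,K)$.*

*Proof.* Put $Y(t)=B(t)-B(T)+KR\min\{t/T-1,1\}$, and consider the event

$$-(M+3)R<Y(t)<R\ \text{ for all }t\ge T,\qquad Y(t)<-(M+1)R\ \text{ for all }t\ge2T.$$

It is independent of the past. By scaling and the full support of Wiener measure, its probability is positive and does not depend on $T$.

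On this event, the oscillation of $B$ after time $T$ is at most $1/2$. So if $\mathbf u$ reaches $-1$, it never again exceeds $-1/2$.

Suppose instead that it never reaches $-1$. On $[T,2T]$ we have $\mathbf u(t)\le MR+Y(t)$ until the first visit to $(M+1)R$, and this inequality excludes such a visit. In particular $\mathbf u(2T)<-R$. After time $2T$ the same inequality holds until the first visit to $0$, which it again excludes. Thus $\mathbf u(t)<-R$ for all $t\ge2T$. □

## References

[1] F. Bian, J. Liang, and X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. *Inverse Probl.*, 37(7):075009, 2021.

[2] P. Cattiaux and C. Léonard. Minimization of the Kullback information of diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30:83–132, 1994.

[3] S. Dereich and S. Kassing. Cooling down stochastic differential equations: almost sure convergence, 2021. arXiv:2106.03510.

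[4] D. Driggs, J. Tang, J. Liang, M. Davies, and C.-B. Schönlieb. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.*, 14(4):1932–1970, 2021.

[5] J.-B. Fest, A. Repetti, and E. Chouzenoux. A stochastic use of the Kurdyka-Łojasiewicz property: Investigation of optimization algorithms behaviours in a non-convex differentiable framework, 2023. arXiv:2302.06447.

[6] J. Guo, X. Wang, and X. Xiao. Continuous-time analysis of a stochastic ADMM method for nonconvex composite optimization. Preprint, October 2025.

[7] K. Karatapanis. One-dimensional system arising in stochastic gradient descent, 2018. arXiv:1802.06760.

[8] M. Larsson. Langevin dynamics along the zero set of real-analytic potentials, 2026. arXiv:2608.09840.

[9] T. Lelièvre. A general two-scale criteria for logarithmic Sobolev inequalities. *J. Funct. Anal.*, 256:2211–2221, 2009.

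[10] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, 2026. arXiv:2610.11298.

[11] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance, 2026. arXiv:2610.07777.

[12] R. Maulen-Soto, J. Fadili, and H. Attouch. An SDE perspective on stochastic convex optimization, 2022. arXiv:2207.02750.

[13] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

[15] R. Pemantle. When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.*, 113:235–243, 1991.

[16] R. Zwanzig. Diffusion past an entropy barrier. *J. Phys. Chem.*, 96:3926–3930, 1992.
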